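# An entropy criterion and a critical dimension for shrinking projections involving a family of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Thanh's hybrid extragradient scheme finds a common solution of an equilibrium problem and a family of fixed point problems when the relaxation parameters of each mapping eventually stay away from 0 and 1. We determine the weakest replacement for this condition, allowing each mapping its own sequence in $[0,1]$, not necessarily monotone. For the zero bifunction, the exact condition is divergence of the parameter series in dimensions at most three, and failure of an entropy inequality in dimensions at least four. The counterexamples in the latter case use countably many mappings. The entropy criterion depends on the order of the parameters, and we characterize the positive null sequences that work in every order. For general bifunctions in infinite dimension, the exact condition is divergence of the series of squares.

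**MSC:** 47H09; 47J25; 65K15; 90C33

**Keywords:** shrinking projection; nonexpansive mappings; equilibrium problems; relaxation parameters; entropy

## 1 Introduction

Throughout, $\mathcal H\ne\{0\}$ is a real Hilbert space, $C\subseteq\mathcal H$ is nonempty, closed and convex, and $\Pr_C$ is the metric projection. For $f:C\times C\to\mathbb R$, put
$$\mathrm{Sol}(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
Let $T_i:C\to C$, $i\in\Gamma\neq\emptyset$, be nonexpansive mappings with common fixed point set $F$. Each $U_i=I-T_i$ is monotone and 2-Lipschitz. We seek a point of $\Omega=F\cap\mathrm{Sol}(f,C)$ under the following standing assumptions:

- $(A_1)$ $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;
- $(A_2)$ $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$, where $c_1,c_2>0$;
- $(A_3)$ $f$ is upper semicontinuous;
- $(A_4)$ each $f(x,\cdot)$ is convex and subdifferentiable on $C$;
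- $(A_5)$ $\Omega\ne\emptyset$.

Thanh [1] combined the extragradient scheme of Anh [2] with the projection scheme of Zhou [3]. Let $\alpha_{n,i}\in[0,1]$, and let $\{\lambda_n\}$ lie in a compact subset of $(0,1/\max\{2c_1,2c_2\})$. Given $x^0\in\mathcal H$ and $K_1=C$, compute
$$\begin{cases}
x^n=\Pr_{K_n}x^0,\\
y^n=\operatorname{argmin}\{\lambda_nf(x^n,y)+\frac12\|y-x^n\|^2:y\in C\},\\
z^n=\operatorname{argmin}\{\lambda_nf(y^n,z)+\frac12\|z-x^n\|^2:z\in C\},\\
y^{n,i}=(1-\alpha_{n,i})z^n+\alpha_{n,i}T_iz^n.
\end{cases}\tag{1.1}$$
The set $K_{n+1}$ consists of those $z\in K_n$ that satisfy, for every $i$, the two *cuts*
$$\alpha_{n,i}(1-2\alpha_{n,i})\|U_iz^n\|^2\le\langle z^n-z,U_iy^{n,i}\rangle,\tag{1.2}$$
$$\|y^{n,i}-z\|\le\|x^n-z\|.\tag{1.3}$$
We say that the scheme *succeeds* if $x^n,y^n,z^n$ converge strongly to $\Pr_\Omega x^0$. By [1, Theorem 2.1], it succeeds when
$$0<\liminf_n\alpha_{n,i}\le\limsup_n\alpha_{n,i}<1\quad\forall i\in\Gamma.\tag{1.4}$$

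For $f=0$ we have $y^n=z^n=x^n$, and (1.3) is the cut of the shrinking projection method of Takahashi, Takeuchi and Kubota [4]. For that method, Kimura and Takahashi [5] required only $\limsup\alpha_n>0$, in our notation. The square summability estimates of Bauschke and Combettes [6] and Chancelier [7, Theorem 22] lead to the weaker sufficient condition $\sum\alpha_n^2=\infty$. To our knowledge, no published result identifies the weakest possible condition.

In this paper we determine how far (1.4) can be relaxed. Let $\varphi(s)=s\log(e/s)$ on $(0,1]$, with $\varphi(0)=0$. This function is increasing and concave. We call $\{\alpha_n\}\subset[0,1]$ *entropy dominated* if there are $M\ge1$ and a nondecreasing sequence $\{t_n\}\subset[0,1]$ such that
$$\sum_{l<k}\alpha_{n_l}\le M\Big(1+\sum_{l<k}\varphi(t_{n_{l+1}}-t_{n_l})\Big)\quad\text{for every chain }n_0<\dots<n_k.\tag{1.5}$$
The weakest condition on each sequence $\{\alpha_{n,i}\}_n$ that can replace (1.4), for arbitrary families, is as follows.

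| Setting | Exact condition | Theorem |
|---|---|---|
| $f=0$, $\dim\mathcal H\ge4$ | not entropy dominated | 2.1 |
| $f=0$, $\dim\mathcal H\le3$ | $\sum_n\alpha_{n,i}=\infty$ | 2.2 |
| general $f$, $\dim\mathcal H=\infty$ | $\sum_n\alpha_{n,i}^2=\infty$ | 2.4 |

Theorem 2.3 describes how the first criterion behaves under rearrangement. The situation resembles that of orthogonal series, where a logarithmic test settles monotone coefficients, but arbitrary coefficients require Paszkiewicz's criterion [8].

Our subdivision estimates adapt the method of L. C. Young [9] to the critical Hölder exponent $1/2$. Lacunary curves with logarithmically divergent area are known in that setting; see Kozhevnikov [10] and Yang [11], and also Antonelli and Young [12] for area estimates by triangles. The device of prescribing an orbit and then extending the mapping appears in Genel and Lindenstrauss [13].

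We need two known results and four further lemmas.

**Lemma 1.1** ([2, Lemma 3.1]) *For $p\in\mathrm{Sol}(f,C)$,*
$$\|z^n-p\|^2\le\|x^n-p\|^2-(1-2\lambda_nc_1)\|x^n-y^n\|^2-(1-2\lambda_nc_2)\|y^n-z^n\|^2.$$

**Lemma 1.2** (Kirszbraun–Valentine [14]) *Suppose that points $P_k$ and displacements $v_k$ in $\mathcal H$ satisfy*
$$\langle v_k-v_l,P_l-P_k\rangle\ge\tfrac12\|v_k-v_l\|^2\quad\forall k,l,\tag{1.6}$$
*that is, $P_k\mapsto P_k+v_k$ is nonexpansive. Then this mapping has a nonexpansive extension to $\mathcal H$. If all $P_k+v_k$ lie in $C$, composing with $\Pr_C$ gives an extension with values in $C$.*

The next lemma isolates the part of the argument of [1] that does not need (1.4).

**Lemma 1.3** *The scheme is well defined, and*
$$\|x^m-x^n\|^2\le\|x^m-x^0\|^2-\|x^n-x^0\|^2\quad(1\le n\le m).\tag{1.7}$$
*The sequences $x^n,y^n,z^n,y^{n,i}$ converge to one point $q\in\mathrm{Sol}(f,C)$. The scheme succeeds if and only if $q\in F$.*

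*Proof* Let $T_ip=p$ and $\alpha=\alpha_{n,i}$. Since $U_i$ is monotone and 2-Lipschitz,
$$\langle z^n-p,U_iy^{n,i}\rangle\ge\alpha\langle U_iz^n,U_iy^{n,i}\rangle\ge\alpha(1-2\alpha)\|U_iz^n\|^2.$$
So every fixed point of $T_i$ satisfies its cut (1.2). Also,
$$\|y^{n,i}-p\|^2\le\|z^n-p\|^2-\alpha(1-\alpha)\|U_iz^n\|^2.\tag{1.8}$$
With Lemma 1.1, this shows that the nested closed convex sets $K_n$ contain $\Omega$. Hence $\|x^n-x^0\|\le\operatorname{dist}(x^0,\Omega)$, and $\langle x^n-x^0,x^m-x^n\rangle\ge0$ for $m\ge n$. This gives (1.7), so $x^n$ converges to some $q$.

By (1.3), $\|y^{n,i}-x^n\|\le2\|x^{n+1}-x^n\|\to0$. Lemma 1.1 and (1.8) then give $y^n,z^n\to q$. For $y\in C$, the optimality of $y^n$ and $(A_2)$ yield
$$\lambda_n^{-1}\langle y^n-x^n,y^n-y\rangle\le f(x^n,y)-f(x^n,y^n)\le f(y^n,y)+c_1\|x^n-y^n\|^2+c_2\|y^n-y\|^2.$$
By $(A_3)$, $f(q,y)\ge-c_2\|q-y\|^2$. Replace $y$ by $q+s(y-q)$, use convexity, and let $s\downarrow0$ to get $f(q,y)\ge0$. The last assertion follows from $\|q-x^0\|\le\operatorname{dist}(x^0,\Omega)$. □

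**Lemma 1.4** *Let $x_1,x_2,\ldots\in\mathcal H$ and $H_n=\{z:\langle x_n,z-x_n\rangle\ge0\}$. Take $x^0=0$ and $C=H_1$, and assume that all $x_n$ lie in $C$. Suppose that, for each $n$, the cuts computed from $x^n=x_n$ hold at every $x_m$ with $m>n$, and that one of them defines $H_{n+1}$. Then $x^n=x_n$ for all $n\ge1$.*

*Proof* By induction, $x_n\in K_n\subseteq H_n$, and $x_n=\Pr_{H_n}0$. □

**Lemma 1.5** *There are $\frac12$-Hölder functions $\gamma:[0,1]\to\mathbb C$ and $\psi:[0,1]\to\mathbb R$ such that*
$$\operatorname{Im}\big(\overline{\gamma(s)}\gamma(t)\big)+\psi(t)-\psi(s)\ge\varphi(t-s)\quad(s\le t).$$

*Proof* Let $a,b$ range over $1,2,4,\ldots$, and put
$$\gamma(t)=\sum_aa^{-1/2}e^{\mathrm iat},\qquad\psi_0(t)=\sum_{a<b}(ab)^{-1/2}\frac{b+a}{b-a}\sin((b-a)t).$$
For $h=t-s>0$, the increments of both functions are $O(\sum_bb^{-1/2}\min\{bh,1\})=O(\sqrt h)$. We have
$$\operatorname{Im}\big(\overline{\gamma(s)}\gamma(t)\big)=\sum_a\frac{\sin ah}{a}+\sum_{a<b}\frac2{\sqrt{ab}}\sin\frac{(a+b)h}2\cos\frac{(b-a)(s+t)}2.$$
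Splitting the first sum at $a=1/h$ shows that it equals $h\log_2(1/h)+O(h)$. The second sum differs from $\psi_0(t)-\psi_0(s)$ by at most $2\sum_{a<b}(ab)^{-1/2}E_{ab}$, where
$$E_{ab}=\frac{(a+b)h}2\left|S\Big(\frac{(a+b)h}2\Big)-S\Big(\frac{(b-a)h}2\Big)\right|,\qquad S(x)=\frac{\sin x}x.$$
Since $|S(x)|\le1/x$ and $|S'(x)|=O(\min\{x,1/x\})$, we have $E_{ab}=O(\min\{ab^2h^3,ah,1\})$. The terms with $bh\le1$ contribute $O(\sum_{b\le1/h}b^2h^3)=O(h)$. The others contribute
$$O\Big(\sum_{b>1/h}b^{-1/2}\sum_aa^{-1/2}\min\{ah,1\}\Big)=O(h).$$
Thus $\psi(t)=Bt-\psi_0(t)$ works for a sufficiently large constant $B$. □

**Lemma 1.6** *If (1.5) holds, there are $g_n\in[0,1]$ and a bounded nondecreasing sequence $\{G_n\}$ such that, for $n<m$,*
$$\alpha_n/M\le g_n-g_m+\varphi(t_m-t_n),\qquad|g_m-g_n|^2\le G_m-G_n.\tag{1.9}$$

*Proof* Let $g_n$ be the supremum of $\sum_{l<k}[\alpha_{n_l}/M-\varphi(t_{n_{l+1}}-t_{n_l})]$ over all chains starting at $n$, including the chain with $k=0$. Then $g_n\in[0,1]$. Prefixing $n$ to a chain starting at $m$ proves the first inequality.

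In particular, $g_m-g_n\le\varphi(t_m-t_n)$. Any $N$ nonoverlapping index intervals can be completed to a chain with at most $2N$ links. Along it, the positive increments of $g$ sum to at most $\log(2eN)$, by concavity of $\varphi$. The absolute increments therefore sum to at most $1+2\log(2eN)$.

It follows that the $N$th largest absolute increment along any chain is at most $(1+2\log(2eN))/N$. These bounds are square summable. Take for $G_n$ the largest sum of squared increments of $g$ along a chain in $[1,n]$. □

## 2 Convergence theorems

We begin with the entropy criterion.

**Theorem 2.1** *Let $f=0$.*

(a) *If none of the sequences $\{\alpha_{n,i}\}_n$ is entropy dominated, the scheme succeeds.*

(b) *Let $\dim\mathcal H\ge4$, and let $\{\alpha_n\}$ be entropy dominated. There are a half-space $C$, nonexpansive mappings $T_0,T_1,\ldots:C\to C$ with $F\neq\emptyset$, and parameters in $[0,1]$ for which the scheme started at $0$ converges to a point outside $F$. Here $\alpha_{n,0}=\alpha_n$, and every other parameter sequence is eventually $1/2$.*

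*Proof* Steps 1 and 2 prove (a), and Steps 3–5 prove (b).

For (a), translate and rescale so that $x^0=0$ and $F$ meets the unit ball. Fix $i$, and write
$$U=U_i,\qquad t_n=\|x^n\|^2\in[0,1],\qquad\zeta(n,m)=\langle Ux^n,x^n-x^m\rangle.$$
Note that $\|Ux^n\|\le4$.

*Step 1.* We claim that
$$\zeta(n,m)\ge\tfrac12\alpha_{n,i}\|Ux^n\|^2\quad(n<m),\tag{2.1}$$
$$\zeta(n,k)+\zeta(k,m)\le\zeta(n,m)+t_m-t_n\quad(n\le k\le m).\tag{2.2}$$
The first inequality follows from (1.3) if $\alpha_{n,i}>0$, and from (1.2) otherwise. For the second, (1.7) gives
$$\zeta(n,k)+\zeta(k,m)-\zeta(n,m)=\langle Ux^k-Ux^n,x^k-x^m\rangle\le2\sqrt{(t_k-t_n)(t_m-t_k)}.$$

*Step 2.* We claim that $Uq\ne0$ forces $\{\alpha_{n,i}\}_n$ to be entropy dominated.

For a chain $n_0<\dots<n_k$, put $s_l=t_{n_{l+1}}-t_{n_l}$ and $s=\sum s_l$. Then
$$\sum_{l<k}\zeta(n_l,n_{l+1})\le\zeta(n_0,n_k)+2\sum_{l:\,s_l>0}s_l\log_2\frac{2s}{s_l}.\tag{2.3}$$
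Indeed, choose a link whose $t$-interval contains the midpoint of $[t_{n_0},t_{n_k}]$. Two applications of (2.2) separate this link from the two outer subchains, at a cost of at most $2s$. Each outer subchain has $t$-length at most $s/2$, so (2.3) follows by induction on $k$.

The right side of (2.3) is at most $4+3\sum\varphi(s_l)$. If $Uq\ne0$, then $\|Ux^n\|\ge\|Uq\|/2$ for all but finitely many $n$. Hence (2.1) and (2.3) imply (1.5). With Lemma 1.3, this proves (a).

*Step 3.* We construct the orbit for (b).

Now let $t_n,M$ be as in (1.5), and let $g_n,G_n$ be as in Lemma 1.6. Put
$$s_n=\sum_{k\ge n}2^{n-k}\big(t_{k+1}-t_k+G_{k+1}-G_k+2^{-k}\big),\qquad\sigma_n=\sum_{k<n}s_k.$$
Then $0<s_{n+1}\le2s_n$. The sequence $\sigma_n$ is bounded, and its increments dominate those of $t_n$ and $G_n$.

Identify a four-dimensional subspace of $\mathcal H$ with $\mathbb C\times\mathbb R\times\mathbb R$. For small $\varepsilon>0$, define
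$$x_n=\Big(\varepsilon^2\gamma(t_n),\ 1+\tfrac13\big[\varepsilon^4(\psi(t_n)-g_n)+\varepsilon^2\sigma_n\big],\ h_n\Big),$$
where $h_n>0$ is determined by $\|x_n\|^2=2+2\varepsilon^3\sigma_n$. All implied constants below are independent of $\varepsilon$ and of the indices. We have $x_n=(0,1,1)+O(\varepsilon^2)$, and Lemmas 1.5 and 1.6 give $\|x_m-x_n\|^2=O(\varepsilon^4|\sigma_m-\sigma_n|)$. Therefore
$$\langle x_n,x_m-x_n\rangle=\varepsilon^3(\sigma_m-\sigma_n)(1+O(\varepsilon))\quad\forall n,m.\tag{2.4}$$
In the notation of Lemma 1.4, $x_m\in H_n$ for $m\ge n$. The point $p=(0,3,0)$ also lies in every $H_n$. Take $C=H_1$.

Let $J(\xi,w,h)=(\mathrm i\xi,0,0)$, with $J=0$ on the orthogonal complement, and put $v(x)=p+Jx-x$. For $0\le\rho\le1$, the mapping $I+\rho v$ is nonexpansive and fixes $p$. For $x$ near $(0,1,1)$, we have $\|v(x)\|\le3$ and $\langle x_1,v(x)\rangle>0$. Lemma 1.5, (1.9) and (2.4) give, for $n<m$,
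$$\begin{aligned}\langle v(x_n),x_m-x_n\rangle&\ge\varepsilon^4\big[\varphi(t_m-t_n)+g_n-g_m\big]+(\varepsilon^2-2\varepsilon^3)(\sigma_m-\sigma_n)\\&\ge\varepsilon^4\alpha_n/M+\tfrac12\varepsilon^2(\sigma_m-\sigma_n).\end{aligned}\tag{2.5}$$

*Step 4.* We define $T_0$ so that its cuts keep all later points.

Let $T_0=\Pr_C\circ(I+cv)$, where $c=\varepsilon^4/(14M)$. The projection has no effect when $T_0$ is evaluated at $x_n$ or at $y=x_n+\alpha_ncv(x_n)$. Moreover, $\|v(y)-v(x_n)\|\le5c\alpha_n$ and $\|x_m-x_n\|\le1$. By (2.5), both $\langle v(x_n),x_m-x_n\rangle$ and $\langle v(y),x_m-x_n\rangle$ are at least
$$9c\alpha_n\ge c\alpha_n\|v(x_n)\|^2\quad(m>n).$$
This implies (1.2) and (1.3) at $z=x_m$.

*Step 5.* We define $T_j$, $j\ge1$, so that it produces the cut $H_{j+1}$ at step $j$.

By (2.4),
$$\rho:=\frac{2\langle x_{j+1},x_{j+1}-x_j\rangle}{\|x_{j+1}\|^2}=\varepsilon^3s_j(1+O(\varepsilon)).$$
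Prescribe the displacement $0$ at $p$, and at $x_n$ the displacement
$$v_n=\rho v(x_n)\quad(n<j),\qquad v_j=\rho x_{j+1},\qquad v_n=0\quad(n>j).$$
On $\{p\}\cup\{x_n:n<j\}$ these data agree with $I+\rho v$. On $\{p\}\cup\{x_n:n\ge j\}$ they agree with $2\Pr_{H_{j+1}}-I$. Both mappings are nonexpansive, so it remains to check (1.6) for $n<j\le m$. Put $\delta=\sigma_j-\sigma_n\ge s_j/2$. By (2.4) and (2.5),
$$\langle v_n,x_m-x_n\rangle\ge\tfrac12\rho\varepsilon^2\delta,\qquad\langle v_m,x_m-x_n\rangle=O(\rho\varepsilon^3\delta),\qquad\|v_n-v_m\|^2=O(\rho\varepsilon^3\delta).$$
Thus (1.6) holds for small $\varepsilon$, uniformly in $j$. Since $\langle x_1,v_n\rangle\ge0$, Lemma 1.2 provides $T_j:C\to C$.

Set $\alpha_{n,j}=0$ for $n<j$, $\alpha_{j,j}=1$, and $\alpha_{n,j}=1/2$ for $n>j$. The cuts of $T_j$ at step $n$ are then as follows.

- For $n<j$, they reduce to $\langle v(x_n),z-x_n\rangle\ge0$, which holds at later points by (2.5).
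- For $n\ge j$, all later points are fixed by $T_j$, so they satisfy both cuts, as in the proof of Lemma 1.3.
- For $n=j$, the cut (1.3) is $H_{j+1}$, because $T_jx_j$ is the mirror image of $x_j$ in the boundary of $H_{j+1}$.

Lemma 1.4 gives $x^n=x_n$. We have $p\in F$, whereas $T_0q-q=cv(q)\ne0$. □

The dimension four in (b) is the least possible. In dimension three, the orbit's triangles are thin in the directions $x^n$ and $Ux^n$, which removes the logarithmic loss in (2.3).

**Theorem 2.2** *Let $f=0$ and $\dim\mathcal H\le3$. The scheme succeeds if $\sum_n\alpha_{n,i}=\infty$ for every $i$. For every summable sequence in $[0,1]$, it fails for some problem with one mapping.*

*Proof* Regard $\mathcal H$ as a subspace of $\mathbb R^3$, and use the notation of Steps 1 and 2 above. By (2.1) and Lemma 1.3, the first assertion follows once we show that $\sum_n\zeta(n,n+1)<\infty$. This is clear if $q=0$, since then all $x^n=0$. Otherwise, discard finitely many terms so that $\|x^n\|\ge\|q\|/2$.

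Put $\kappa_n=\|x^n\times Ux^n\|$. For $n\le m$, write $\tau=t_m-t_n$. Then $|\kappa_m-\kappa_n|\le6\sqrt\tau$ and $0\le\langle x^n,x^m-x^n\rangle\le\tau/2$. Decomposing $Ux^n$ into its components parallel and orthogonal to $x^n$ gives
$$\zeta(n,m)\le\frac2{\|q\|}\big(\kappa_n\sqrt\tau+2\tau\big).\tag{2.6}$$
Define
$$Z(n,m)=2\tau+\int_0^1\langle U(x^n+s(x^m-x^n)),x^n-x^m\rangle\,ds.$$
By (1.7), $\zeta(n,m)+\tau\le Z(n,m)\le\zeta(n,m)+3\tau$.

*Step 1.* We claim that, for $n\le k\le m$ and $\kappa_n>0$,
$$Z(n,k)+Z(k,m)\le\big(1+12\sqrt\tau/\kappa_n\big)Z(n,m).\tag{2.7}$$
Let $N=(x^k-x^n)\times(x^m-x^n)$. The quantity $Z(n,k)+Z(k,m)-Z(n,m)$ is the circulation of $-U$ around a triangle of area $\|N\|/2$. Since $U$ is 2-Lipschitz, Green's theorem bounds it by $2\|N\|$.

By (2.1) and (2.2), both $\zeta(n,k)$ and $\zeta(n,m)$ lie in $[0,Z(n,m)]$. The vector triple product formula now gives
$$\|Ux^n\times N\|\le2\sqrt\tau\,Z(n,m),\qquad\|x^n\times N\|\le\tau^{3/2}\le\sqrt\tau\,Z(n,m).$$
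The triangle inequality for sines of angles between lines yields
$$\kappa_n\|N\|\le\|x^n\|\,\|Ux^n\times N\|+\|Ux^n\|\,\|x^n\times N\|\le6\sqrt\tau\,Z(n,m),$$
which proves (2.7).

*Step 2.* We claim that, if $\kappa_l\ge\kappa>0$ for $n\le l\le m$, then
$$\sum_{l=n}^{m-1}Z(l,l+1)\le\exp(96\sqrt\tau/\kappa)\,Z(n,m).$$
Separate a link containing the midpoint, as in the proof of (2.3). By (2.7), this costs a factor of at most $\exp(24\sqrt\tau/\kappa)$. Induction on $m-n$ applies to the outer parts, and $24+96/\sqrt2<96$.

*Step 3.* We prove summability.

Given $n$, let $m$ be the first later index with $12\sqrt{t_m-t_n}>\kappa_n$, or $m=\infty$ if there is none. For $n\le k<m$ we have $\kappa_k\ge\kappa_n/2$, so Step 2 gives
$$\sum_{l=n}^{k-1}\zeta(l,l+1)\le e^{16}Z(n,k).$$
(If $\kappa_n=0$, then $x^k=x^n$ and both sides vanish.) If $m=\infty$, we are done, because $Z$ is bounded. Otherwise, (2.2) and (2.6) give
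$$\sum_{l=n}^{m-1}\zeta(l,l+1)\le e^{16}\big(\zeta(n,m)+4\tau\big)\le e^{16}\Big(\frac{28}{\|q\|}+4\Big)(t_m-t_n).$$
Repeat the construction from $m$. These bounds telescope, proving summability.

*Step 4.* We treat a summable sequence $\{\alpha_n\}$.

Take a line $C=\mathbb R$, $Tx=x/2$ and $x^0=1$. Both cuts at step $n$ contain $(-\infty,(1-\alpha_n/2)x^n]$. Hence $q\ge\prod_n(1-\alpha_n/2)>0$, while $F=\{0\}$. □

Unlike divergence of a positive series, the entropy criterion is sensitive to order.

**Theorem 2.3** *Let $1\ge\alpha_1\ge\alpha_2\ge\dots>0$ and $\alpha_n\to0$.*

(a) *No rearrangement of $\{\alpha_n\}$ is entropy dominated if and only if*
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\alpha_n>0.\tag{2.8}$$

(b) *Every rearrangement is entropy dominated if and only if $\sum_n\alpha_n/\log(en)<\infty$. If this series diverges, the nonincreasing arrangement is not entropy dominated.*

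*Proof* *Step 1.* Suppose that some rearrangement satisfies (1.5). Given $\eta\in(0,1)$, choose $r$ with $\lim t_n-t_r\le\eta$. By concavity, any $N$ terms sum to at most $r+M(1+\eta\log(eN/\eta))$. The upper limit in (2.8) is thus at most $M\eta$ for every such $\eta$, so it is zero.

*Step 2.* Suppose that (2.8) fails. Cut the sequence into consecutive finite blocks $B_0,B_1,\ldots$ such that, for $j\ge1$, the number $|B_j|+1$ is a power of two and any $N$ terms of $B_j$ sum to at most $2^{-j}\log(eN)$. This is possible because $N$ terms with indices at least $r$ sum to at most $\min\{N\alpha_r,\sum_{n\le N}\alpha_n\}$.

Give the terms of $B_0$ the time $0$. In $B_j$, place the terms of ranks $2^k,\dots,2^{k+1}-1$ at the odd multiples of $2^{-k-1}$ in $(0,1)$, and call this level $k$. Give the term at position $y$ the time $1-2^{1-j}+2^{-j}y$. Arrange all terms in order of time. We verify (1.5) with these times as $t_n$.

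Fix a chain and $j\ge1$. Let $Y$ be the set of positions of its members in $B_j$, and let $s_y$ be the distance from $y\in Y$ to the next point of $Y\cup\{1\}$. The numbers
$$\mu_k=\sum_{y\in Y}\min\{s_y,2^{-k}\}$$
are nonincreasing in $k$, and $\sum_{k\ge0}\mu_k\le3\sum_y\varphi(s_y)$. Since $\mu_k$ is the measure of $[0,1]\cap\bigcup_y[y,y+2^{-k}]$, at most $2^{k+1}\mu_k$ points of $Y$ have level $k$.

Write $2^{-k}b_k$ for the largest term of level $k$. By monotonicity, $b_0+\dots+b_k$ is at most twice the sum of the first $2^k$ terms of $B_j$, hence at most $2^{1-j}(k+1)$. Summation by parts bounds the contribution of $B_j$ to the chain by
$$2\sum_kb_k\mu_k\le2^{2-j}\sum_k\mu_k\le12\sum_{y\in Y}\varphi(2^{-j}s_y).$$
Except for the last member of the chain, $2^{-j}s_y$ is at most the time gap to the next member. The last member and $B_0$ contribute a bounded amount. Summing over $j$ proves (1.5), and (a) follows.

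*Step 3.* Suppose that $\{\alpha_n\}$ satisfies (1.5), and put $\tau_n=t_{n+1}-t_n$. By (1.9),
$$\alpha_n/M\le g_n-g_{n+1}+2\tau_n\log(en)+\varphi(n^{-2}).$$
Dividing by $\log(en)$ and summing by parts gives $\sum\alpha_n/\log(en)<\infty$.

Conversely, suppose that this sum is at most $M$, where $M\ge1$. Put $\tau_n=\alpha_n/(M\log(en))$. Monotonicity gives $\tau_n\le1/n$, so $\alpha_n\le M\varphi(\tau_n)$. For any rearrangement, use the correspondingly rearranged $\tau_n$ as time increments. Then (1.5) holds because $\varphi$ is increasing. □

For example, let $f=0$ and $\dim\mathcal H\ge4$. The parameters $1/n$ guarantee success in every order, and the parameters $1/(n\log(en))$ do so in no order. The parameters $1/(n\log\log(n+20))$ guarantee success in decreasing order, but not in every order.

We now restore the equilibrium problem. The cut (1.2) is based at $z^n$, so the extragradient displacement $z^n-x^n$ can cancel its depth. This changes the exact condition.

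**Theorem 2.4** (a) *Under $(A_1)$–$(A_5)$, the scheme succeeds if $\sum_n\alpha_{n,i}^2=\infty$ for every $i$.*

(b) *Let $\dim\mathcal H=\infty$, and let $\{\alpha_n\}\subset[0,1]$ be square summable. The scheme fails for some problem with one nonexpansive mapping, $\lambda_n=1$, and $f(x,y)=\langle Ax,y-x\rangle$, where $A$ is monotone and $\frac12$-Lipschitz.*

*Proof* *Step 1.* We prove (a).

Suppose that $U_iq\ne0$. Since $\alpha_{n,i}\|U_iz^n\|=\|y^{n,i}-z^n\|\to0$, we have $\alpha_{n,i}\to0$. For $p\in\Omega$, Lemma 1.1, (1.8) and (1.3) give
$$\alpha_{n,i}(1-\alpha_{n,i})\|U_iz^n\|^2\le\|x^n-p\|^2-\|y^{n,i}-p\|^2=O(\|x^{n+1}-x^n\|).$$
By (1.7), $\sum_n\alpha_{n,i}^2<\infty$, a contradiction.

*Step 2.* We construct the orbit for (b).

Define $a_n>0$ by $a_n^2=\sum_k(2/3)^{|n-k|}(\alpha_k^2+2^{-k})$. Then $a_n\ge\alpha_n$, $\sum a_n^2<\infty$, and $a_{n+1}^2/a_n^2\in[2/3,3/2]$. Choose orthonormal vectors $u,u',e_1,e_2,\ldots$. For small $\varepsilon>0$, set
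$$\xi_n=\varepsilon(a_ne_n-a_{n+1}e_{n+1}),\quad d_n=\|\xi_n\|,\quad h_n=1+4\sum_{k<n}d_k^2,\quad x_n=u+h_nu'+\xi_n.$$
Implied constants may depend on $\{\alpha_n\}$, but not on $\varepsilon$ or the indices. For $n<m$, write $\Delta=h_m-h_n$ and $D=d_n+d_m$. Since $-d_n^2\le\langle\xi_n,\xi_m\rangle\le0$,
$$\langle x_n,x_m-x_n\rangle\ge2d_n^2,\qquad\|\xi_n-\xi_m\|^2\ge D^2/2.\tag{2.9}$$
Take $x^0=0$, $C=H_1$ and $p=u+2u'\in C$.

Put $V_n=x_{n+1}/h_{n+1}^2$. We claim that
$$\|V_n-V_m\|\le5(\Delta+D),\qquad\langle V_n-V_m,x_m-x_n\rangle\ge(\Delta+D)^2/50.\tag{2.10}$$
The ratio bounds give $\frac23\Delta\le h_{m+1}-h_{n+1}\le\frac32\Delta$ and $d_{n+1}^2\le\frac32d_n^2$, which imply the first estimate. In the second, the $u'$-coordinate contributes at least $\Delta^2/2$. The remaining coordinates contribute
$$\varepsilon^2(a_{n+1}^2+a_{m+1}^2)+\langle\xi_{n+1},\xi_m\rangle+O(\varepsilon^2D^2).$$
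The first term is at least $D^2/5$. The second is negative only for $m=n+2$, when its absolute value $\varepsilon^2a_{n+2}^2$ is at most three quarters of the first. The total is therefore at least $D^2/25$ for small $\varepsilon$, proving (2.10).

*Step 3.* We prescribe the auxiliary points.

Let $\theta=10^{-3}$, and define
$$v_n=\varepsilon^3V_n,\qquad w_n=-\theta\xi_n+r_nu,\qquad z_n=x_n+w_n,\qquad\hat z_n=z_n+\alpha_nv_n,$$
where the number $r_n$ is determined by
$$\langle v_n,x_{n+1}-z_n\rangle=\alpha_n(1-2\alpha_n)\|v_n\|^2.\tag{2.11}$$
Thus $r_n=\langle x_{n+1},x_{n+1}-x_n+\theta\xi_n\rangle+O(\varepsilon^3\alpha_n)$. This inner product is $O(d_n^2)$ and, by (2.9), is at least $d_n^2$. In particular, $r_n=O(\varepsilon d_n)$, so for small $\varepsilon$,
$$\|w_n\|\le2\theta d_n,\qquad\|\hat z_n-x_n\|\le2\theta d_n.\tag{2.12}$$
Considering $n=1$ and $n>1$ separately, we also get
$$\langle x_1,z_n-x_1\rangle=\langle x_1,x_n-x_1\rangle+r_n-\theta\langle\xi_1,\xi_n\rangle\ge\tfrac12d_1^2-O(\varepsilon^3)>0.$$
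Since $\langle x_1,v_n\rangle>0$, all points $z_n+sv_n$ with $s\ge0$ lie in $C$.

*Step 4.* We construct $T$ and $A$.

Prescribe the displacement $v_n$ at both points $P_n\in\{z_n,\hat z_n\}$, and $0$ at $p$. By (2.10) and (2.12),
$$\langle v_n-v_m,P_m-P_n\rangle\ge\varepsilon^3(\Delta+D)^2/100\ge\tfrac12\|v_n-v_m\|^2.$$
Also, $\langle v_n,p-P_n\rangle=\varepsilon^3(1+O(\varepsilon))\ge\frac12\|v_n\|^2$. Lemma 1.2 gives a nonexpansive $T:C\to C$ with these displacements.

Next prescribe the displacement $4w_n$ at both points $Q_n\in\{x_n,z_n\}$, and $0$ at $p$. The vectors $x_m-x_n$ and $p-x_n$ are orthogonal to $u$. Hence (2.9) and (2.12) give
$$\langle w_n-w_m,Q_m-Q_n\rangle\ge(\theta/2-4\theta^2)D^2\ge2\|w_n-w_m\|^2,$$
$$\langle w_n,p-Q_n\rangle\ge(\theta-4\theta^2)d_n^2\ge2\|w_n\|^2.$$
Lemma 1.2 gives a nonexpansive $R:\mathcal H\to\mathcal H$ with these displacements. The operator $A=(I-R)/4$ is monotone and $\frac12$-Lipschitz, with $Ax_n=Az_n=-w_n$ and $Ap=0$. Thus $(A_1)$–$(A_5)$ hold with $c_1=c_2=1/4$, and $\lambda_n=1$ is allowed.

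*Step 5.* We verify the orbit.

If $x^n=x_n$, then $y^n=z^n=z_n$ and $y^{n,1}=\hat z_n$. By (2.11), the cut (1.2) is exactly $H_{n+1}$. For $m>n$, (2.9) implies $\langle v_n,x_m-x_n\rangle\ge0$, so
$$\langle\hat z_n-x_n,x_m-x_n\rangle\ge\theta d_n^2\ge\tfrac12\|\hat z_n-x_n\|^2.$$
This is (1.3) at $z=x_m$. Lemma 1.4 gives $x^n=x_n$, and $Tq-q=\lim v_n\ne0$. □

**Remark 2.5** The examples in Theorem 2.1(b) use two freedoms allowed in [1]: an infinite family, and parameters that depend on $i$. For $f=0$ in dimensions at least four, we do not determine the exact condition for finite families, or for one parameter sequence shared by all mappings. Nor do we determine it for general $f$ in a fixed finite dimension.
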